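\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{url}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Note on the Sharp Parameter-Free Expert Bound on Every Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Orabona26} showed that Squint with a Gaussian prior has regret at most $\sqrt{8T(\KL+\ln 2)}$ over a known horizon $T$.
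We give an algorithm that does not know $T$, satisfies this bound with $5$ in place of $8$, and has regret at most
\[
\frac{\sqrt n}{2}\left(\sqrt{\ln\frac Tn}+\sqrt{\ln\frac Tn+2\KL}\right)+34\sqrt n
\]
on every interval of $n$ rounds ending at any round $T$.
We then prove a lower bound with the same main term, constants included, for every algorithm whose regret over the whole horizon is $\mathcal O(\sqrt{T(1+\KL)})$.
The two bounds differ by an additive $\mathcal O(\sqrt n+\KL+\ln(T/n))$.
\end{abstract}

\section{Background}

In learning with $d$ experts, an algorithm chooses $\bx_t\in\Delta^{d-1}$ in round $t$ and then observes the losses $\bg_t\in[0,1]^d$. Its regret against $\bu\in\Delta^{d-1}$ on an interval of rounds $I$ is
\[
R_I(\bu)=\sum_{t\in I}\langle\bg_t,\bx_t-\bu\rangle~.
\]
A parameter-free algorithm controls the regret against all $\bu$ at once, in terms of the Kullback--Leibler divergence $\KL(\bu;\bpi)$ from a prior $\bpi$. The guarantee of Squint~\citep{KoolenVE15} is of this kind, and it contains a $\ln\ln T$ term. By tuning Squint's prior on the betting fractions to the horizon, \citet{Orabona26} obtained the data-independent bound
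\begin{equation}
\label{eq:source}
R_{[1,T]}(\bu)\le\sqrt{8T(\KL(\bu;\bpi)+\ln2)},\quad\forall\bu\in\Delta^{d-1}~.
\end{equation}
Bounds of the same order were proved by \citet{OrabonaP16} and \citet{NegreaBCOR21}; see also \citet{ChernovV10}. For the regret against the best expert, a recent algorithm of Cai et al., which we quote from \citet{CalderD26}, guarantees $(1+\mathcal O(\sqrt{\ln\ln d/\ln d}))\sqrt{(T\ln d)/2}$ without knowing $T$.

These guarantees concern only intervals that start in the first round. For an arbitrary interval of $n$ rounds ending at $T$, \citet{JunOWW17} improved the result of \citet{DanielyGS15} to
\[
R_I(\bu)=\mathcal O\big(\sqrt{n(\ln d+\ln T)}\big)~.
\]
At $n=T$ this has a $\ln T$ term, so it does not contain \eqref{eq:source}. In online convex optimization with a known horizon, \citet{Aggarwal26} replaced $\ln T$ with $1+\ln(T/n)$ and proved a corresponding lower bound for noisy gradients. Both of those results hold up to constant factors.

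This leaves open the exact form of the best extension of \eqref{eq:source} to all intervals. We will show that one algorithm, with no knowledge of the horizon, satisfies a stronger version of \eqref{eq:source} together with
\begin{equation}
\label{eq:main}
R_I(\bu)\le\frac{\sqrt n}{2}\left(\sqrt{\ln\frac Tn}+\sqrt{\ln\frac Tn+2\KL(\bu;\bpi)}\right)+34\sqrt n,\quad\forall\bu\in\Delta^{d-1},
\end{equation}
and that the main term cannot be improved. At $n=T$ this term is $\sqrt{T\KL(\bu;\bpi)/2}$, the bound of exponential weights tuned in advance for both $T$ and $\bu$. When the divergence is bounded, it is $\sqrt{n\ln(T/n)}+\mathcal O(\sqrt n)$. When both quantities are positive, it is strictly smaller than $\sqrt{n\KL(\bu;\bpi)/2}+\sqrt{n\ln(T/n)}$. So it does not follow by adding the regret of an optimal meta-algorithm to that of an optimal base algorithm.

\section{Main Result}

We build a wrapper around an arbitrary \emph{baseline} algorithm with predictions $\bb_t\in\Delta^{d-1}$. Given $\varepsilon\in(0,1]$, the wrapper may lose $\varepsilon\sqrt T$ to the baseline in the first $T$ rounds, and it uses this allowance as betting money. We first analyze the wrapper, then choose the baseline, and finally prove the lower bound.

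\paragraph{A betting inequality.}
Squint rests on $\exp(z-z^2)\le1+z$ for $z\ge-1/2$, which is too loose for our purposes. For $\eta>0$ and $p\in\R$, define instead the betting fraction
\[
\beta_\eta(p)=(1-e^{-\eta})\exp(\eta p-\eta^2/8)~.
\]
We think of $p$ as a price, and we will need prices outside $[0,1]$.

\begin{lemma}
\label{lem:bet}
For all $\eta>0$, $p\in\R$, and $g\in[0,1]$, we have $\exp(\eta(p-g)-\eta^2/8)\le1+\beta_\eta(p)(p-g)$.
\end{lemma}
\begin{proof}
By convexity, $e^{-\eta g}\le1-g(1-e^{-\eta})$. So the left-hand side is at most
\[
e^{\eta p-\eta^2/8}(1-p+pe^{-\eta})+\beta_\eta(p)(p-g)~.
\]
If $p\in[0,1]$, the first term is at most $1$ by Hoeffding's lemma. If $p\notin[0,1]$, convexity gives $1-p+pe^{-\eta}\le e^{-\eta p}$, with the same conclusion.
\end{proof}

\paragraph{The algorithm.}
The wrapper is a chain of layers $j=0,1,2,\dots$. Layer $j$ has scale $M=2^j$ and is active in the rounds $t\ge M$. An active layer receives a prediction $\by_t^{j+1}\in\Delta^{d-1}$ and returns $\by_t^j\in\Delta^{d-1}$. For inactive layers we set $\by_t^j=\bb_t$. Thus, in round $t$ the prediction of the baseline passes through finitely many layers, from the largest scale to the smallest, and we play $\bx_t=\by_t^0$.

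We now describe layer $j$, omitting the index $j$ where possible. It has an account $(k,i)$ for each integer $k\ge1$ and each $i\in\{0,1,\dots,d\}$. This account starts empty and has rate $\eta_k=k/M$. The accounts with $i\ge1$ form the \emph{long side}: they bet that expert $i$ will do well. The accounts with $i=0$ form the \emph{short side}: they bet that the input of the layer will do badly. We put $\pi_0=1$, so that each side has total prior mass $1$. In an active round $t$, the layer does the following.
\begin{enumerate}
\item It deposits $\delta_{t,k}\pi_i$ in account $(k,i)$, where
\[
\delta_{t,k}=\frac{\varepsilon}{6\sqrt t\;k(k+1)\,(2+|j-\log_4t|)^2}~.
\]
Let $W_{t,k,i}$ be the balance after the deposit.
\item For $w>0$, let $p(w)$ and $q(w)$ be the prices at which each side stakes a total of $w$:
\[
\sum_{k\ge1}\sum_{i=1}^dW_{t,k,i}\,\beta_{\eta_k}(p(w))=w,\qquad
\sum_{k\ge1}W_{t,k,0}\,\beta_{\eta_k}(q(w))=w~.
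\]
The layer takes the largest $w_t\in(0,1]$ with $p(w_t)+q(w_t)\le1$, and sets $p_t=p(w_t)$ and $q_t=q(w_t)$.
\item It returns
\[
\by_t^j=(1-w_t)\by_t^{j+1}+\sum_{k\ge1}\sum_{i=1}^dW_{t,k,i}\,\beta_{\eta_k}(p_t)\,\be_i\in\Delta^{d-1}~.
\]
\item After observing $\bg_t$, it multiplies the balance of account $(k,i)$ by $\exp(\eta_kc_{t,i}-\eta_k^2/8)$, where the coin outcomes are
\[
c_{t,i}=p_t-g_{t,i}\quad(i\ge1),\qquad c_{t,0}=q_t-\big(1-\langle\bg_t,\by_t^{j+1}\rangle\big)~.
\]
\end{enumerate}

Step 2 is well defined whenever each side has a finite and positive total balance. Indeed, $\beta_{\eta_k}(p)\le e^{2p^2}$ for all $p$, and $\beta_{\eta_k}(p)\le e^{p/M}$ for $p\le0$. So each total stake is a continuous, strictly increasing function of the price, mapping $\R$ onto $(0,\infty)$. Hence $p(w)+q(w)$ is continuous and increasing, it tends to $-\infty$ as $w\to0$, and $w_t$ exists. Moreover, either $w_t=1$ or $p_t+q_t=1$, so
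\begin{equation}
\label{eq:slack}
w_t(p_t+q_t-1)=p_t+q_t-1\le0~.
\end{equation}

The deposits keep the total balances positive. To see that they stay finite, note that in step 4 the new balance of an account is at most its stake times $1/(1-e^{-\eta_k})\le1+1/\eta_k\le2M$. Each side stakes $w_t\le1$, and therefore
\begin{equation}
\label{eq:cap}
\text{at the end of every round, each side of the layer holds at most $2M$.}
\end{equation}

\paragraph{One round of one layer.}
Let $S_t^j\in[0,4\cdot2^j]$ be the total balance of layer $j$ at the end of round $t$, and let $D_t^j$ be its total deposit in that round. Both are zero while the layer is inactive. Put $A_t^j=S_{t-1}^j+D_t^j-S_t^j$. Applying Lemma~\ref{lem:bet} to every account of an active layer and summing, we get
\begin{align*}
-A_t^j
&\le\sum_{k\ge1}\sum_{i=1}^dW_{t,k,i}\,\beta_{\eta_k}(p_t)(p_t-g_{t,i})+w_t\big(q_t-1+\langle\bg_t,\by_t^{j+1}\rangle\big)\\
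&=\langle\bg_t,\by_t^{j+1}-\by_t^j\rangle+w_t(p_t+q_t-1)~.
\end{align*}
The inequality and the equality in \eqref{eq:slack} now give, respectively,
\begin{align}
\langle\bg_t,\by_t^j-\by_t^{j+1}\rangle&\le A_t^j,\label{eq:safe}\\
\langle\bg_t,\by_t^j-\bu\rangle&\le A_t^j+c_{t,0}+\sum_{i=1}^du_ic_{t,i},\quad\forall\bu\in\Delta^{d-1}~.\label{eq:split}
\end{align}
The terms $A_t^j$ telescope over time, up to the deposits. Since $\sum_k\frac1{k(k+1)}=1$ and $\sum_j(2+|j-\log_4t|)^{-2}\le2\sum_{h\ge2}h^{-2}\le\frac32$, we have $\sum_jD_t^j\le\varepsilon/(2\sqrt t)$. So every interval $J$ satisfies
\begin{equation}
\label{eq:deposits}
\sum_{t\in J}\sum_jD_t^j\le\varepsilon\sqrt{|J|}~.
\end{equation}

\paragraph{Bounding the coin outcomes.}
A large sum of coin outcomes would make one side richer than \eqref{eq:cap} allows. The deposit of a single round is too small to turn this into a sharp bound. So we pool the deposits made near the beginning of the interval, and treat the leftover initial rounds recursively.

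\begin{lemma}
\label{lem:coins}
Let $1\le n\le T$ and $L=\ln\frac1\varepsilon+\frac12\ln\frac Tn$. Consider the layer with $\sqrt n/2<M\le\sqrt n$. For every interval $J\subseteq[M,T]$ of at most $n$ rounds and every $\bu\in\Delta^{d-1}$,
\[
\sum_{t\in J}\sum_{i=1}^du_ic_{t,i}\le\sqrt{\frac{n(L+\KL(\bu;\bpi))}2}+11\sqrt n,
\qquad
\sum_{t\in J}c_{t,0}\le\sqrt{\frac{nL}2}+11\sqrt n~.
\]
\end{lemma}
\begin{proof}
We prove the first inequality. The second has the same proof, with the single index $i=0$ and divergence zero. Write $K=\KL(\bu;\bpi)$, which we may assume finite. Let $Z=1+K+L$ and $Y(J)=\sum_{t\in J}\sum_{i\ge1}u_ic_{t,i}$.

First, we bound the deposits from below. The function $f(x)=x(2+|\log_2x|)^2$ is at most $5$ on $(0,1]$ and is increasing on $[1,\infty)$. For $r\le T$ we have $\sqrt r/M\le x_0$, where $x_0=2\sqrt{T/n}=2\varepsilon e^L\ge2$. Hence
\[
f(\sqrt r/M)\le f(x_0)\le2\varepsilon e^L(3+L/\ln2)^2\le18\varepsilon e^LZ^2,
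\]
and so, for $M\le r\le T$,
\begin{equation}
\label{eq:deltamin}
\delta_{r,k}=\frac{\varepsilon}{6Mf(\sqrt r/M)\,k(k+1)}\ge\underline\delta_k:=\frac{e^{-L}}{108MZ^2k(k+1)}~.
\end{equation}

Next, let $m_0=n$ and $m_h=n/(4^hZ)$ for $h\ge1$. We claim that any interval $[s,t]\subseteq[M,T]$ of at most $m_h$ rounds splits into an initial part of at most $m_{h+1}$ rounds and a final part $J'$, either of which may be empty, such that
\begin{equation}
\label{eq:piece}
Y(J')\le\sqrt{\frac{m_hZ}2}+\frac{m_h}{8M}+(10+3h)\sqrt{\frac{m_h}8}~.
\end{equation}
If $[s,t]$ has at most $m_{h+1}$ rounds, take $J'$ empty. Otherwise, it has at least $P=\lceil m_{h+1}\rceil$ rounds. Choose $k=\lceil M\sqrt{8Z/m_h}\rceil$ and $\eta=\eta_k$, so that
\begin{equation}
\label{eq:rate}
\sqrt{8Z/m_h}\le\eta\le\sqrt{8Z/m_h}+1/M~.
\end{equation}
With $y=\sqrt{8Zn/m_h}\ge\sqrt8$, we also have $k(k+1)\le(y+1)(y+2)\le\frac{19}8y^2\le19\cdot4^hZ^2$.

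Apply \eqref{eq:cap} at the end of round $t$, counting only the accounts of rate $\eta$ and only the money that comes from the deposits in rounds $s,\dots,s+P-1$. By Jensen's inequality with weights $u_i/P$,
\begin{align*}
2M&\ge\underline\delta_k\sum_{r=s}^{s+P-1}\sum_{i=1}^d\pi_i\exp\left(\eta\sum_{\tau=r}^tc_{\tau,i}-\frac{\eta^2m_h}8\right)\\
&\ge P\underline\delta_k\exp\left(\frac\eta P\sum_{r=s}^{s+P-1}Y([r,t])-K-\frac{\eta^2m_h}8\right)~.
\end{align*}
Since $M^2/P\le4^{h+1}Z$, \eqref{eq:deltamin} gives $2M/(P\underline\delta_k)\le16416\cdot16^hZ^5e^L$. Using $\ln16416<10$ and $\ln Z\le2(\sqrt Z-1)$, we obtain
\[
K+\ln\frac{2M}{P\underline\delta_k}\le Z+9+3h+5\ln Z\le Z+(10+3h)\sqrt Z~.
\]
So there is an $r$ with $0\le r-s\le P-1<m_{h+1}$ and
\[
Y([r,t])\le\frac{Z+(10+3h)\sqrt Z}\eta+\frac{\eta m_h}8~.
\]
By \eqref{eq:rate}, the interval $J'=[r,t]$ satisfies \eqref{eq:piece}. This proves the claim.

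Finally, apply the claim to $J$ with $h=0$, then to the initial part with $h=1$, and so on. Nothing is left once $m_h<1$. Summing \eqref{eq:piece}, and using $m_h\le4^{-h}n$ and $\sum_{h\ge0}(10+3h)2^{-h}=26$, we get
\[
Y(J)\le\sqrt{\frac{nZ}2}+\sqrt{\frac n2}+\frac{\sqrt n}3+26\sqrt{\frac n8}
\le\sqrt{\frac{n(K+L)}2}+\left(\sqrt2+\frac13+\frac{26}{\sqrt8}\right)\sqrt n~.
\]
The constant in parentheses is less than $11$.
\end{proof}

\paragraph{The regret of the wrapper.}
Sum \eqref{eq:safe} over the active layers and the rounds $1,\dots,T$. All accounts start empty, so by \eqref{eq:deposits} the wrapper loses at most $\varepsilon\sqrt T$ to the baseline.

Now let $I$ be an interval of $n$ rounds ending at $T$. Let $j$ be the layer of Lemma~\ref{lem:coins}, and let $J=I\cap[M,T]$. The rounds in $I\setminus J$ contribute at most $M\le\sqrt n$ to the regret. On $J$, use \eqref{eq:safe} for the layers $0,\dots,j-1$ and \eqref{eq:split} for layer $j$:
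\[
R_J(\bu)\le\sum_{j'=0}^j\sum_{t\in J}A_t^{j'}+\sum_{t\in J}c_{t,0}+\sum_{t\in J}\sum_{i=1}^du_ic_{t,i}~.
\]
By telescoping, \eqref{eq:cap}, and \eqref{eq:deposits}, the first term is at most $\sum_{j'\le j}4\cdot2^{j'}+\varepsilon\sqrt n\le9\sqrt n$. Lemma~\ref{lem:coins} bounds the other two. Since $1+9+11+11=32$, we have proved the following.

\begin{theorem}
\label{thm:upper}
For every prior $\bpi$, baseline, $\varepsilon\in(0,1]$, and sequence of losses in $[0,1]^d$, the algorithm above satisfies
\[
\sum_{t=1}^T\langle\bg_t,\bx_t-\bb_t\rangle\le\varepsilon\sqrt T,\quad\forall T\ge1~.
\]
Moreover, for all $1\le n\le T$, on the interval $I=[T-n+1,T]$ it satisfies
\[
R_I(\bu)\le\sqrt{\frac{nL}2}+\sqrt{\frac{n(L+\KL(\bu;\bpi))}2}+32\sqrt n,\quad\forall\bu\in\Delta^{d-1},
\]
where $L=\ln\frac1\varepsilon+\frac12\ln\frac Tn$.
\end{theorem}

Finitely many accounts suffice. The interval bound is trivial if $L+\KL(\bu;\bpi)\ge2n$, and otherwise the proof uses only $k\le10M^2$. With this truncation, round $t$ involves $\mathcal O(dt^2)$ accounts and some one-dimensional root finding, so it is more expensive than a round of Squint. We have optimized neither this cost nor the constant $32$.

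\paragraph{Choosing the baseline.}
Theorem~\ref{thm:upper} already improves on \eqref{eq:source} when the divergence is large. To improve on it for every $\bu$, we use a known potential~\citep{HarveyLPR20,PortellaLH22} for the baseline, and include its short analysis. Written as a Squint potential with an improper prior, it is
\[
\Phi_t(x)=\int_0^\infty\frac{\cosh(\eta x_+)\,e^{-\eta^2t/2}-1}{\eta^2}\,\mathrm d\eta,\qquad x_+=\max(x,0)~.
\]
For $t\ge1$ this function is finite, convex, and nondecreasing, and $\Phi_0(0)=0$. We have
\[
\cosh(\eta(x+1)_+)+\cosh(\eta(x-1)_+)\le2\cosh(\eta x_+)\cosh\eta\le2\cosh(\eta x_+)e^{\eta^2/2},
\]
by the addition formula when $x\ge0$, and by monotonicity when $x<0$. So, for $|r|\le1$, convexity gives
\[
\Phi_t(x+r)\le\Phi_{t-1}(x)+\frac r2\big(\Phi_t(x+1)-\Phi_t(x-1)\big)~.
\]
Let $G_{t,i}=\sum_{\tau\le t}\langle\bg_\tau,\bb_\tau-\be_i\rangle$. Choose $b_{t,i}\propto\pi_i(\Phi_t(G_{t-1,i}+1)-\Phi_t(G_{t-1,i}-1))$, or $\bb_t=\bpi$ if all these numbers vanish. The linear terms then cancel when we average over $\bpi$, so $\sum_{i=1}^d\pi_i\Phi_T(G_{T,i})\le0$ for all $T$.

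Expanding $\cosh$ and integrating term by term shows that $\Phi_T(x)$ equals a positive factor, depending only on $T$, times
\[
-1+\sum_{k\ge1}\frac1{k!\,(2k-1)}\left(\frac{x_+^2}{2T}\right)^k\ge-1+\frac43\left(\exp\left(\frac{x_+^2}{4T}\right)-1\right),
\]
where we used $2k-1\le\frac342^k$. Hence $\sum_{i=1}^d\pi_i\exp((G_{T,i})_+^2/(4T))\le7/4$. By Jensen's inequality, the regret of the baseline against $\bu$ is at most $2\sqrt{T(\KL(\bu;\bpi)+\ln(7/4))}$.

Now apply Theorem~\ref{thm:upper} with $\varepsilon=1/3$. For the whole horizon, use $2\sqrt a+\frac13\le\sqrt{5(a+\frac19)}$ and $\ln\frac74+\frac19<\ln2$. For intervals, the term $\ln3$ in $L$ adds at most $\sqrt{2n\ln3}<2\sqrt n$. This gives the result announced above.

\begin{corollary}
\label{cor:main}
For every prior $\bpi$, there is an algorithm that does not know the horizon, satisfies \eqref{eq:main} on every interval $I=[T-n+1,T]$, and satisfies
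\[
R_{[1,T]}(\bu)\le\sqrt{5T(\KL(\bu;\bpi)+\ln2)},\quad\forall T\ge1,\ \forall\bu\in\Delta^{d-1}~.
\]
\end{corollary}

\paragraph{The lower bound.}
It remains to show that both square roots in Theorem~\ref{thm:upper} are necessary. We need an estimate for the maximum of independent sums, which follows from the classical tilting argument.

\begin{lemma}
\label{lem:max}
Let $X$ be a finite sum of independent centered random variables, each with values in an interval of length $1$, and let $v$ be its variance. If $X_1,\dots,X_N$ are independent copies of $X$ and $K=\ln N$, then
\[
\E\max_iX_i\ge\sqrt{2vK}-6\sqrt v-2K~.
\]
\end{lemma}
\begin{proof}
The left-hand side is nonnegative, so assume that the right-hand side is positive. Then $z=\sqrt{2K}-3$ is positive and $y=z/\sqrt v<1$. Put $\lambda=\ln(1+y)$ and $\psi(s)=\ln\E e^{sX}$. Under any exponential tilt, the absolute third central moment of each summand is at most its variance. So $|\psi'''|\le\psi''$, and $ve^{-s}\le\psi''(s)\le ve^s$ for $s\ge0$. Using $\lambda e^{\lambda/2}\le e^\lambda-1=y$, we get
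\[
\psi'(\lambda)\ge\frac{vy}{1+y}\ge z\sqrt v-z^2,\qquad
\psi''(\lambda)\le2v,\qquad
\lambda\psi'(\lambda)-\psi(\lambda)=\int_0^\lambda s\psi''(s)\,\mathrm ds\le\frac{z^2}2~.
\]
By Chebyshev's inequality, $|X-\psi'(\lambda)|\le2\sqrt v$ with probability at least $1/2$ under the law tilted by $\lambda$. Let $x=z\sqrt v-z^2-2\sqrt v$, which is positive by our assumption. Undoing the tilt and using $\lambda\sqrt v\le z$ gives
\[
\Pr(X\ge x)\ge\tfrac12e^{-z^2/2-2z}=\frac{e^{z+9/2}}{2N}\ge\frac zN~.
\]
So $\max_iX_i\ge x$ with probability at least $1-e^{-z}$. The negative part of the maximum has mean at most $\E(-X_1)_+\le\sqrt v/2$. Thus $\E\max_iX_i\ge x-ze^{-z}\sqrt v-\sqrt v/2\ge x-\sqrt v$, which implies the claim.
\end{proof}

Let $N\ge1$, $d=N+1$, $1\le n\le T$, and $B>0$. Consider any algorithm with $R_{[1,T]}(\be_d)\le B$ on all loss sequences. Set
\[
K=\ln N,\qquad L=\max\left(0,\ln\frac T{B\sqrt n}\right),\qquad\alpha=\frac12\left(1+\sqrt{\frac L{K+L}}\right),
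\]
with $\alpha=1$ if $K+L=0$. Draw signs $\sigma_t\in\{-1,1\}$ and Bernoulli variables $\xi_{t,i}$ of mean $\alpha$, all independent, and define
\[
g_{t,d}=\frac{1+\sigma_t}2,\qquad g_{t,i}=g_{t,d}-\sigma_t\xi_{t,i}\quad(i\le N)~.
\]
All losses are in $\{0,1\}$, and each of the first $N$ experts disagrees with the last one with probability $\alpha$. Let $a_t=1-x_{t,d}$ be the weight that the algorithm puts on the first $N$ experts. Since $\bx_t$ depends only on the past,
\begin{equation}
\label{eq:drift}
\E\langle\bg_t,\bx_t-\be_d\rangle=-\alpha\,\E[\sigma_t]\,\E[a_t]~.
\end{equation}

Let $\PP$ be the law under which all signs have mean $-\gamma_0$, where $\gamma_0=1/(2\sqrt n)$. By \eqref{eq:drift} and $\alpha\ge1/2$, we have $\sum_{t\le T}\E_\PP a_t\le4B\sqrt n$. The horizon contains at least $T/(2n)$ disjoint intervals of length $n$. So one of them, which we call $I$, satisfies
\begin{equation}
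\label{eq:quiet}
\sum_{t\in I}\E_\PP a_t\le8ne^{-L}~.
\end{equation}
(When $L=0$, this holds trivially.)

We now give the signs in $I$ a positive bias, small enough that the algorithm cannot react in time. Let $z=(\sqrt{2L}-1)_+$ and $y=z/\sqrt n$. Let $\theta\in[0,1)$ solve $\theta/(1-\theta^2)=y$, so that $y-y^2\le\theta\le y$. Then $\gamma=(\theta-\gamma_0)_+$ satisfies
\begin{equation}
\label{eq:gamma}
\sqrt{2nL}-\tfrac32\sqrt n-2L\le n\gamma\le z\sqrt n~.
\end{equation}
Let $\QQ$ be the same as $\PP$, except that the signs in $I$ have mean $\gamma$. We claim that
\begin{equation}
\label{eq:slow}
\gamma\sum_{t\in I}\E_\QQ a_t\le6\sqrt n~.
\end{equation}

To prove this we may assume $\gamma>0$, so that $\theta=\gamma+\gamma_0$ and $L=(z+1)^2/2$. Let $\Lambda_h$ be the log-likelihood ratio of $\QQ$ to $\PP$ on the first $h$ rounds of $I$. Its increments are independent, and each is an affine function of one sign. Their mean under $\QQ$ and their slope are, respectively,
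\[
\int_{-\gamma_0}^\gamma\frac{\gamma-s}{1-s^2}\,\mathrm ds\le\frac{\theta^2}{2(1-\theta^2)}\le\frac{y^2}2
\qquad\text{and}\qquad
\int_{-\gamma_0}^\gamma\frac{\mathrm ds}{1-s^2}\le y~.
\]
So, under $\QQ$, $\Lambda_h$ has mean at most $hz^2/(2n)$ and variance at most $z^2$. If $t$ is round number $h+1$ of $I$, a change of measure and Chebyshev's inequality give
\[
\E_\QQ a_t\le e^{z^2/2}\,\E_\PP a_t+\QQ(\Lambda_h>z^2/2)
\le e^{z^2/2}\,\E_\PP a_t+\min\left(1,\frac{4n^2}{z^2(n-h)^2}\right)~.
\]
Sum over $h=0,\dots,n-1$, using \eqref{eq:quiet} and $\int_0^\infty\min(1,b^2/s^2)\,\mathrm ds=2b$. This yields $\sum_{t\in I}\E_\QQ a_t\le8ne^{-z-1/2}+4n/z$. Multiplying by $\gamma\le z/\sqrt n$ proves \eqref{eq:slow}, because $8e^{-3/2}+4<6$.

Finally, put $X_i=\sum_{t\in I}\sigma_t(\xi_{t,i}-\alpha)$, so that
\[
\max_{i\le N}R_I(\be_i)=R_I(\be_d)+\alpha\sum_{t\in I}\sigma_t+\max_{i\le N}X_i~.
\]
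Conditionally on the signs, Lemma~\ref{lem:max} applies to the $X_i$ with $v=n\alpha(1-\alpha)\le n/4$. Together with \eqref{eq:drift}, \eqref{eq:gamma}, and \eqref{eq:slow}, it gives
\[
\E_\QQ\max_{i\le N}R_I(\be_i)\ge\alpha\sqrt{2nL}+\sqrt{2nK\alpha(1-\alpha)}-11\sqrt n-2(K+L)~.
\]
With our choice of $\alpha$, the first two terms add up to $\sqrt{nL/2}+\sqrt{n(L+K)/2}$. Some realization of the losses attains at least the expectation, so we have proved the following.

\begin{theorem}
\label{thm:lower}
Let $N\ge1$, $d=N+1$, $1\le n\le T$, and $B>0$. Put $K=\ln N$ and $L=\max(0,\ln\frac T{B\sqrt n})$. Suppose that an algorithm, which may know $n$ and $T$, guarantees $R_{[1,T]}(\be_d)\le B$. Then there are a loss sequence, an interval $I\subseteq[1,T]$ of $n$ rounds, and an expert $i\le N$ such that
\[
R_I(\be_i)\ge\sqrt{\frac{nL}2}+\sqrt{\frac{n(L+K)}2}-11\sqrt n-2(K+L)~.
\]
\end{theorem}

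To compare this with Theorem~\ref{thm:upper}, take the baseline $\bb_t=\be_d$, the uniform prior on the first $N$ experts, and $B=\varepsilon\sqrt T$. The main terms coincide for every $\varepsilon$, and the gap is $43\sqrt n+2(K+L)$. So the optimal interval regret is determined up to an additive $\mathcal O(\sqrt n)$ when $K+L=\mathcal O(\sqrt n)$. It is determined up to a factor $1+o(1)$ whenever $K+L\to\infty$ and $K+L=o(n)$.

To compare it with Corollary~\ref{cor:main}, take $\pi_d=1/2$ and $\pi_i=1/(2N)$ for $i\le N$. An algorithm satisfying \eqref{eq:source}, with any fixed constant in place of $8$, meets the hypothesis with $B$ a constant multiple of $\sqrt T$. Then $L=\frac12\ln\frac Tn+\mathcal O(1)$ and $K=\KL(\be_i;\bpi)-\ln2$. Hence, on some interval of $n$ rounds, its regret is at least the right-hand side of \eqref{eq:main} minus $\mathcal O(\sqrt n+\KL(\be_i;\bpi)+\ln(T/n))$.

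\section{History Bits}

Several ingredients of this note come from earlier work. Mixing over learning rates is the idea behind Squint~\citep{KoolenVE15}, and the translation between wealth and regret follows \citet{OrabonaP16}. The deposits play the role of the sharing step of \citet{HerbsterW98}. Our prices are related to the normalizing multiplier in mirror descent with a weighted entropy, as used by \citet{ChenLW21}.

Keeping a very small regret to one designated strategy goes back to \citet{EvenDarKMW08}. \citet{Koolen13} found the exact trade-off for two experts over the whole horizon, which corresponds to the case $N=1$, $n=T$ of Theorem~\ref{thm:lower}. Stacking one almost lossless combiner per time scale is due to \citet{KapralovP11}, and was developed further by \citet{DanielyM19}. The potential of our baseline was introduced for two experts by \citet{HarveyLPR20}, and \citet{PortellaLH22} used it to obtain anytime quantile bounds. We claim no novelty for that step. Like the lower bound of \citet{Aggarwal26}, ours compares a null distribution with one that is altered on a single window.

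To our knowledge, the main term in \eqref{eq:main} is new, both as an upper and as a lower bound. The upper bound comes from letting the two sides of a layer trade at prices that cap their stakes. This splits the regret as in \eqref{eq:split}, and each side then contributes one square root. The lower bound comes from tuning the correlation $\alpha$ between the protected expert and the others. Our interval bounds are data-independent, as \eqref{eq:source} is. Using Squint as the baseline retains its data-dependent guarantee on $[1,T]$ up to the additive term $\varepsilon\sqrt T$.

\end{document}
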